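# Near-optimal deep neural networks of linear size for sparse recovery via entropy techniques

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a neural network must be to estimate a uniformly distributed point of the $N$-dimensional simplex from $M$ linear measurements. The MMSE estimate is the centroid of a polytope. Limmer and Stańczak computed it by an analytically designed network with $M$ layers and $O(N^M)$ nodes, and asked whether a smaller network can approximate it. We show that, for every full-rank measurement matrix, an explicit ReLU network with $\varepsilon^{-O(1)}$ layers and $\varepsilon^{-O(1)}M$ hidden units has excess risk at most $\varepsilon M/N^2$. For $M\ge2$, it thereby achieves all but a fraction $O(\varepsilon)$ of the risk reduction that the measurements permit. The depth depends on neither $M$ nor $N$. The number of hidden units does not depend on $N$, and its linear growth in $M$ is shown to be optimal. The construction is deterministic and involves no training.

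**Index Terms:** sparse recovery, MMSE estimation, deep neural networks, centroids, entropy.

## I. Introduction

Neural networks are widely used as fast decoders in compressed sensing, usually by unrolling an iterative method and training its weights [2]. Much less is known about the size that a network needs in order to approach the Bayes risk for a given measurement matrix. Limmer and Stańczak [1] studied this question for the model

$$y=Ax,\qquad x\sim\mathcal U(\Delta),\qquad \Delta=\Big\{x\in\mathbb R_+^N:\sum_jx_j\le1\Big\},\tag{1}$$

where $A\in\mathbb R^{M\times N}$ has rank $M$ and $1\le M<N$. Using the Laplace techniques of [3], they represented the MMSE estimator by a network with $M$ layers and $O(N^M)$ nodes. Their derivation assumes a non-negative orthonormal basis of the row space of $A$, conditions on the multiplicity of poles, and a conjectured moment formula. They identified the reduction of the width, possibly by approximating the centroid, as a main open problem.

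More precisely, the question is how the size must grow with $M$ and $N$ at a prescribed accuracy. We answer it: constant depth and $O(M)$ hidden units suffice for every $A$, and $\Omega(M)$ units are necessary for some $A$.

To our knowledge, earlier methods do not give bounds of this kind. Exact volume formulas [3], [4] have exponentially many terms, and exact centroid computation is #P-hard [5]. The deterministic formula of Barvinok and Rudelson [6] gives the volume up to a factor exponential in $M$. Random walks [7], [8] approximate the centroid for every $A$, but their bounds on the number of sequential steps grow polynomially with the dimension. Message passing [9], [10] and its unrolled versions [11] use a dimension-free number of iterations, with asymptotic guarantees for i.i.d. or rotationally invariant random matrices. Recent dimension-free bounds for the Langevin algorithm in regression models [12] assume strong log-concavity and i.i.d. data, and use a different error criterion. In (1) the matrix is arbitrary, and the posterior is flat with a hard boundary.

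Our construction rests on three ideas.

1. All but $O(M)$ coordinates of the centroid are nearly affine functions of the other coordinates and of $y$. Approximate linearity of conditional means is known for *most* projections [13], [14], and Gaussian approximation of nuisance coordinates is used in [15]. We need a bound for every projection.
2. On average over $y$, nearly maximal conditional entropy forces a nearly correct conditional mean. This substitutes for strong log-concavity in the Langevin analysis of Durmus, Majewski and Miasojedow [16]. The proof is a midpoint argument in the spirit of Gromov and Milman [17].
3. The noise that the Langevin iteration needs can be computed from the low-order digits of the measurements. Using the input as a source of randomness goes back to Goldreich and Wigderson [18], and the tent-map generator is due to Bailey and Telgarsky [19]. We prove that these digits are sufficiently independent for every $A$.

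### A. Notation and Conventions

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $v_+=\max(v,0)$. Scalar functions act entrywise. An index set as a subscript selects entries of a vector or columns of a matrix. The symbols $h$, $\mathsf I$, $\mathrm{KL}$ and $\mathcal W_2$ denote differential entropy, mutual information, relative entropy and quadratic Wasserstein distance. In the last two, a random vector stands for its law. The standard Gaussian law is $\mathcal N$. Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, are absolute.

A hidden unit of a ReLU network applies $(\cdot)_+$ to an affine function of the input and of the units in earlier layers. The output is an affine function of the input and all hidden units.

## II. Near-optimal reconstruction by approximate centroid computation

The MMSE estimate $\hat x=\mathbb E[x\mid y]$ is the centroid of $\Delta\cap\{x:Ax=y\}$ [1, Lemma 1]. With $\mathrm{mmse}=\mathbb E|x-\hat x|^2$, every estimator $f$ satisfies

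$$\mathbb E|x-f(y)|^2=\mathrm{mmse}+\mathbb E|f(y)-\hat x|^2.\tag{2}$$

Put $n=N+1$ and $m=M+1$. The covariance of $x$ is $(I-\mathbf 1\mathbf 1^T/n)/(n(n+1))$, and $x$ and $\hat x$ have the same projection onto the row space of $A$. The optimal use of the measurements therefore lowers the risk by

$$\mathbb E|\hat x-\mathbb Ex|^2\ge\frac{M-1}{n(n+1)}.\tag{3}$$

The excess risk should thus be measured on the scale $M/N^2$. The prior variance, of order $1/N$, would be too generous a scale when $M\ll N$.

**Problem 1.** Given $A$ and $\varepsilon$, design without training a small network $f$ such that

$$\mathbb E|f(y)-\hat x|^2\le\varepsilon M/N^2.\tag{4}$$

**Theorem 1 (Networks of linear size).** *There is an absolute constant $C$ with the following property. For every $A$ as in (1) and every $\varepsilon\in(0,1/2]$, the ReLU network constructed in Sections IV and V satisfies (4) and has at most $\varepsilon^{-C}$ layers and $\varepsilon^{-C}M$ hidden units.*

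For $M\ge2$, (3) shows that the right side of (4) is at most $6\varepsilon\,\mathbb E|\hat x-\mathbb Ex|^2$. The risk is also close to optimal in the multiplicative sense.

**Corollary 1.** *If $M\le N-2$, this network satisfies*

$$\mathbb E|x-f(y)|^2\le\Big(1+\frac{C\varepsilon MN^2}{(N-M-1)^3}\Big)\mathrm{mmse}.$$

*Proof.* See Appendix G. ∎

For example, if $M\le0.99N-1$, the factor is $1+O(\varepsilon M/N)$.

**Remark 1.** The network of [1] is designed to be exact, whereas ours is accurate in mean square. In view of [5], an efficiently constructible exact network of polynomial size is not to be expected. Our parameters are chosen to keep the proofs short and give an exponent $C$ in the thousands. The theorem determines the dependence on $M$ and $N$, but not the best dependence on $\varepsilon$.

It is convenient to pass to independent coordinates. Let $z=n(x,1-\sum_jx_j)\in\mathbb R^n$. Applying Gram–Schmidt to $\mathbf 1^T$ and the rows of $[A\ \ 0]$ gives $B\in\mathbb R^{m\times n}$ with $BB^T=I$ and

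$$Bz=(\sqrt n,t),$$

where $t\in\mathbb R^M$ is an invertible affine function of $y$. Let $r$ be independent of $z$, with $nr\sim\mathrm{Gamma}(n)$. Then $\xi=rz$ has i.i.d. standard exponential entries. With $\hat z=\mathbb E[z\mid t]$ we have

$$Y:=B\xi=r(\sqrt n,t),\qquad\hat\xi:=\mathbb E[\xi\mid Y]=r\hat z,\qquad\hat x=\hat z_{1:N}/n.\tag{5}$$

Moreover, $\mathbb Er^2=1+1/n$, $\mathbb Et_i^2\le1$ and $\mathbb E|z|^2\le2n$. The columns $b_j$ of $B$ have *leverage scores* $\lambda_j=|b_j|^2$, which sum to $m$.

## III. A review of entropy techniques

We first restate the published results that we use, beyond standard properties of entropy and Fisher information [20].

**Lemma 1 (Displacement concavity [21]).** *Let $X_0,X_1\in\mathbb R^d$ have finite second moments and finite conditional entropies given a random vector $T$. There is a coupling, preserving the laws of $(X_0,T)$ and $(X_1,T)$, for which $X_{1/2}=(X_0+X_1)/2$ satisfies*

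$$h(X_{1/2}\mid T)\ge\tfrac12h(X_0\mid T)+\tfrac12h(X_1\mid T).$$

*Proof.* Apply McCann's theorem for each value of $T$. The optimal couplings can be chosen measurably [22, Cor. 5.22]. ∎

**Lemma 2 (Langevin iteration [16]).** *Let $V:\mathbb R^d\to\mathbb R$ be convex with $L'$-Lipschitz gradient, and let $0<\eta\le1/L'$. Starting from a fixed $v_0$, put*

$$v_k=v_{k-1}-\eta\nabla V(v_{k-1})+\sqrt{2\eta}\,g_k$$

*with independent $g_k\sim\mathcal N$. Let $X$ be chosen uniformly from $v_1,\dots,v_K$. For every $X'$ with finite entropy and second moment,*

$$\mathbb EV(X)-h(X)\le\mathbb EV(X')-h(X')+\frac{\mathbb E|X'-v_0|^2}{2\eta K}+\eta L'd.$$

*Proof.* Add Lemmas 3–5 of [16], sum over the steps, and use concavity of entropy under mixtures. ∎

**Lemma 3 (Transport inequalities [23], [24]).**

1. *If $\mu$ is $\mathcal N$ or the uniform law on $[0,1]^d$, then $\mathcal W_2^2(X,\mu)\le2\,\mathrm{KL}(X\|\mu)$.*
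2. *Let $X$ be centered, and let a random matrix $S$ satisfy $\mathbb E[Xf(X)]=\mathbb E[S\nabla f(X)]$ for smooth test functions $f$. Then $\mathcal W_2^2(X,\mathcal N)\le\mathbb E\|S-I\|_F^2$.*

*Proof.* Part 1 is Talagrand's inequality. It passes to the cube because the Gaussian distribution function is a $1$-Lipschitz bijection onto $(0,1)$. Part 2 is [24, Prop. 3.1] for the Stein kernel $\mathbb E[S\mid X]$. ∎

### A. Adapting the techniques to exponential variables

The exponential density has a jump at zero. To handle it, we use the beta–gamma factorization

$$\xi_j=s_j\gamma_j,\qquad s_j\sim\mathrm{Beta}(1,4),\quad\gamma_j\sim\mathrm{Gamma}(5),\tag{6}$$

with all factors independent. The density of $s_j$ is at most $4$. The density of $\gamma_j$ is $C^3$ on $\mathbb R$, and its negative logarithmic derivative is $\psi(\gamma)=1-4/\gamma$. For $\psi_j=\psi(\gamma_j)$ we have $\mathbb E\psi_j=0$, $\mathbb E\psi_j^2=1/3$ and $\mathbb E\gamma_j\psi_j=1$. Both $\mathbb E\psi_j^4$ and $\mathbb E\psi'(\gamma_j)^2$ are finite. We also use the integration by parts formula

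$$\mathbb E[(\xi_j-1)f(\xi_j)]=\mathbb E[\xi_jf'(\xi_j)].\tag{7}$$

**Lemma 4 (Smoothing).** *Let $\zeta$ have independent entries, each standard exponential or standard Gaussian. Let $W$ have $m$ orthonormal rows, put $u=W(\zeta-\mathbb E\zeta)$, and let $g\sim\mathcal N$ be independent of $u$.*

1. *For all $\sigma>0$, $h(u+\sigma g)-h(u)\le8\sigma m$.*
2. *If the columns of $W$ that multiply exponential entries have squared norms at most $\alpha$, then $\mathrm{KL}(u\|\mathcal N)\le9\alpha^{1/3}m$.*

*Proof.* See Appendix A. ∎

For $L\ge1$, let $U_L(v)=v+\frac L2(-v)_+^2$, and let $\pi_L$ have density $e^{-U_L}/Z_L$ on $\mathbb R$. Then $1\le Z_L\le1+C/\sqrt L$. Let $\pi_\infty$ be the exponential law. The next lemma takes the place of strong log-concavity.

**Lemma 5 (Midpoint rigidity).** *Let $L\in[1,\infty]$, $0<\beta\le1$ and $\mathrm{cl}(v)=\min\{v_+,1/(2\beta)\}$. Suppose that $X_0$, $X_1$ and $X_{1/2}=(X_0+X_1)/2$ all have relative entropy at most $D$ with respect to $\pi_L^{\otimes d}$. Then*

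$$\mathbb E|\mathrm{cl}(X_0)-\mathrm{cl}(X_1)|^2\lesssim D/\beta+\beta d.$$

*Proof.* Put $\varphi(v)=\int_0^v\mathrm{cl}$ and $\bar\varphi=\int\varphi\,d\pi_L$. We have $0\le\varphi\le v_+^2/2$ and $\beta\varphi\le v_+/2$. The inequality $e^a\le1+a+a^2e^{|a|}$ therefore gives

$$\log\int e^{\pm\beta(\varphi-\bar\varphi)}\,d\pi_L\le C\beta^2.$$

By the variational formula for relative entropy,

$$\Big|\mathbb E\sum_j\varphi(X_{a,j})-d\bar\varphi\Big|\le D/\beta+C\beta d,\qquad a\in\{0,\tfrac12,1\}.\tag{8}$$

Since $\varphi$ is convex and $\varphi'$ is $1$-Lipschitz,

$$\varphi(a)\ge\varphi(w)+\varphi'(w)(a-w)+\tfrac12(\varphi'(a)-\varphi'(w))^2.$$

Add this inequality for $a$ and for $b$ at $w=(a+b)/2$ to obtain

$$\varphi(a)+\varphi(b)-2\varphi\big(\tfrac{a+b}2\big)\ge\tfrac14(\mathrm{cl}(a)-\mathrm{cl}(b))^2.$$

Now sum over the coordinates, take expectations and apply (8). ∎

## IV. Centroid computation network

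### A. Theoretical Foundation

This section constructs a network with an auxiliary Gaussian input, which Section V removes. Fix $\tau\le1/2$ with $1/\tau$ an integer. It will be of order $\varepsilon$. Put

$$\beta=\tau^8,\quad\kappa=\tau^{11},\quad L=\kappa^{-12},\quad\eta=\kappa^{18},\quad K=\kappa^{-24},$$

and classify the coordinates by leverage:

$$H=\{j:\lambda_j>\tau^5\},\qquad\Lambda=H^c,\qquad J=\{j:\lambda_j>\kappa^5\}\supseteq H.$$

Then $|H|\le m/\tau^5$ and $|J|\le m/\kappa^5$. The network iterates on $J$, keeps the result on $H$, and fills in $\Lambda$ affinely. With these parameters, Lemma 5 on the coordinates $H$ turns $D\lesssim\kappa m$ into an error $O(\tau^3m)$. Clipping costs no more, since

$$\mathbb E|\xi_H-\mathrm{cl}(\xi_H)|^2=2|H|e^{-1/(2\beta)}\lesssim\tau^3m.\tag{9}$$

Let $R=B_\Lambda^T(B_\Lambda B_\Lambda^T+\tau^2I)^{-1}$. For $v\in\mathbb R^H$, define $\mathcal E(Y,v)\in\mathbb R^n$ by

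$$\mathcal E(Y,v)_H=v,\qquad\mathcal E(Y,v)_\Lambda=\mathbf 1+R(Y-B_\Lambda\mathbf 1-B_Hv).\tag{10}$$

**Proposition 1 (Affine readout).** *For every random vector $v\in\mathbb R^H$,*

$$\mathbb E|\mathcal E(Y,v)-\hat\xi|^2\lesssim\tau m+\tau^{-2}\,\mathbb E|v-\hat\xi_H|^2.$$

*Proof.* See Appendix B. ∎

It remains to compute $\hat\xi_H$ with squared error $O(\tau^3m)$. We first show that the measurement may be slightly blurred.

**Proposition 2 (Stability under noise).** *Let $Y'=Y+\kappa g_0$, where $g_0\sim\mathcal N$ is independent of $\xi$. Then*

$$\mathbb E\big|\hat\xi_H-\mathbb E[\xi_H\mid Y']\big|^2\lesssim\tau^3m.$$

*Proof.* See Appendix C. ∎

The noise and the coordinates outside $J$ together make a nearly Gaussian contribution to $Y'$, with covariance $\Omega=B_{J^c}B_{J^c}^T+\kappa^2I$. This suggests the potential

$$V(v,y')=\sum_{j\in J}U_L(v_j)+\tfrac12\big|\Omega^{-1/2}(y'-B_Jv-B_{J^c}\mathbf 1)\big|^2.$$

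Each Langevin step for this potential is a single ReLU layer. Starting from $v_0=\mathbf 1\in\mathbb R^J$, with fresh $g_k\sim\mathcal N$, put

$$v_k=v_{k-1}+\eta\Big[L(-v_{k-1})_+-\mathbf 1+B_J^T\Omega^{-1}(Y'-B_Jv_{k-1}-B_{J^c}\mathbf 1)\Big]+\sqrt{2\eta}\,g_k.\tag{11}$$

**Proposition 3 (Dimension-free depth).** *The average $\bar v=\frac1K\sum_{k=1}^K\mathrm{cl}((v_k)_H)$ satisfies*

$$\mathbb E\big|\mathbb E[\bar v\mid Y']-\mathbb E[\xi_H\mid Y']\big|^2\lesssim\tau^3m.$$

*Proof.* See Appendix D. ∎

### B. Structure of the network

Put $P=\tau^{-24}$, $\ell=K/\tau$, $S=\ell/\tau$ and $p=2(1+PK\kappa^{-5})$. The auxiliary input $g\in\mathbb R^{pM}$ is long enough to hold $g_0$ and the noise vectors of $P$ runs of (11). Surplus entries are ignored. The network operates as follows.

1. Given $Y$ and $g$, form $Y'=Y+\kappa g_0$.
2. Run $P$ copies of (11) in parallel, with the same $Y'$ and disjoint blocks of $g$.
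3. Average the $P$ resulting vectors $\bar v$ and insert the average into (10). Call the result $\Phi(Y,g)$.
4. The radial variable $r$ in (5) is not part of the input. Replace it by the grid $r_l=1+l/(S\sqrt n)$, and output

$$\Psi(t,g)=\frac1S\sum_{l=1}^S\frac1{r_l}\Phi\big(r_l(\sqrt n,t),g\big).$$

Since $\mathrm{cl}$ is a difference of two ReLUs, $\Psi$ is a ReLU network with at most $K+1$ layers and $3SPK|J|$ hidden units.

**Proposition 4.** *The map $\Psi$ is $O(\ell)$-Lipschitz in $(t,g)$. If $g\sim\mathcal N$ is independent of $t$, then $\mathbb E|\Psi(t,g)-\hat z|^2\lesssim\tau M$.*

*Proof.* See Appendix E. ∎

## V. Noise computation network

We now compute a substitute for $g$ from $t$ itself. Let $Q$ be the least power of two with $Q\ge(p\ell^2/\tau)^2$, and put $\delta=Q^{-12p-1}$.

Let $\chi:[0,1]\to\mathbb R$ interpolate the standard Gaussian quantile function linearly at $1/Q,\dots,(Q-1)/Q$, extended continuously by constants on the two end intervals. Let $\Theta(u)=2u_+-4(u-\frac12)_+$ be the tent map of $[0,1]$, and let $\Theta^a$ be its $a$-fold iterate. Define $G(t)\in\mathbb R^{pM}$ by

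$$G(t)_{i,j}=\chi\Big(\Theta^{a_j}\big(\min\{|t_i|/Q,1\}\big)\Big),\qquad a_j=\log_2(2Q^{3j+1}/\delta),\tag{12}$$

for $1\le i\le M$ and $0\le j<p$. The iterates are shared between different $j$. Hence $G$ is a ReLU network with $O(p\log Q)$ layers and $O(pQM)$ hidden units.

**Proposition 5 (Noise from the measurements).**

$$\mathcal W_2^2\big((t,G(t)),\ \mathrm{law}(t)\otimes\mathcal N\big)\lesssim pQ^{-1/2}M.$$

*Proof.* See Appendix F. ∎

*Proof of Theorem 1.* Let $\bar\Psi(t)=\mathbb E_g\Psi(t,g)$. By Proposition 4 and orthogonality, both $\mathbb E|\bar\Psi(t)-\hat z|^2$ and $\mathbb E|\Psi(t,g)-\bar\Psi(t)|^2$ are $O(\tau M)$. The function $(t,g)\mapsto|\Psi(t,g)-\bar\Psi(t)|$ is $O(\ell)$-Lipschitz, so Proposition 5 gives

$$\mathbb E|\Psi(t,G(t))-\bar\Psi(t)|^2\lesssim\tau M+\ell^2pQ^{-1/2}M\lesssim\tau M.$$

By (5), the deterministic network

$$f(y)=\Psi(t,G(t))_{1:N}/n$$

satisfies $\mathbb E|f(y)-\hat x|^2\le C_0\tau M/N^2$ for an absolute $C_0\ge1$. Take $1/\tau=\lceil C_0/\varepsilon\rceil$. The numbers $K,P,S,p,Q$ and $|J|/M$ are bounded by fixed powers of $1/\tau$, which gives the stated depth and size. ∎

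**Remark 2.** The weights are obtained from $A$ by orthogonalization, thresholding of column norms and two matrix inversions. Since (10) is affine, $R$ needs to be applied only once. An evaluation thus costs $O(NM)+\varepsilon^{-O(1)}M^2$ arithmetic operations.

**Remark 3.** The network $G$ is sensitive to $\varepsilon^{-O(1)}$ binary digits of each $t_i$. If this precision is unavailable, one can draw $g$ once and store it in the biases. By Markov's inequality, the error bound of Proposition 4 then holds up to a factor $2$ with probability at least $1/2$. This variant is $O(\ell)$-Lipschitz in $t$.

## VI. Example: measuring pairwise differences

A simple matrix shows that the number of hidden units in Theorem 1 has the optimal order.

**Theorem 2 (Lower bound).** *Let $N\ge2M$ and $y_i=x_{2i-1}-x_{2i}$ for $1\le i\le M$. Every network $f$ with $k$ hidden units, of any depth and with any activation functions, satisfies*

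$$\mathbb E|f(y)-\hat x|^2\ge\frac{M-1-k}{6N^2}.$$

*In particular, (4) requires $k\ge(1-6\varepsilon)M-1$.*

*Proof.* Let $(Wx)_i=x_{2i-1}+x_{2i}$ and $a_i=|y_i|$. Then $WW^T=2I$ and

$$(Wx)_i=a_i+2\min\{x_{2i-1},x_{2i}\}.$$

Given $y$, the $M$ minima and the unmeasured coordinates are uniform on a simplex that is symmetric in the minima. Hence $W\hat x-a$ is a multiple of $\mathbf 1$.

Let $w_1,\dots,w_k\in\mathbb R^N$ be the output weights of the hidden units. Let $\Pi$ be the orthogonal projector onto $\{\mathbf 1,Ww_1,\dots,Ww_k\}^\perp$, whose rank is at least $M-1-k$. Then $\Pi Wf(y)$ is affine in $y$, while $\Pi W\hat x=\Pi a$. The vector $\Pi a$ is centered, and it is uncorrelated with $y$ by sign symmetry. Therefore

$$2\,\mathbb E|f(y)-\hat x|^2\ge\mathbb E|\Pi a|^2.$$

The variables $nra_i=|\xi_{2i-1}-\xi_{2i}|$ are i.i.d. standard exponential, and $r$ is independent of $a$. It follows that $n(n+1)\,\mathbb E|\Pi a|^2=\operatorname{rank}\Pi$. Finally, $n(n+1)\le3N^2$ for $N\ge2$. ∎

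## VII. Conclusion

For every measurement matrix, the MMSE estimator over the simplex is approximated to any fixed relative accuracy by an explicit ReLU network of constant depth with $O(M)$ hidden units. The order $M$ cannot be improved. The exponential width in [1] is thus avoidable once an arbitrarily small excess risk is accepted. The optimal dependence on $\varepsilon$, and with it the practical value of the architecture, remains open.

## Appendix A: Proof of Lemma 4

Fisher information is convex under mixtures and does not increase when an independent variable is added. Conditioning on $s_j$ in (6), the Fisher information of an exponential variable plus Gaussian noise of variance $\sigma^2$ is therefore at most

$$\mathbb E\min\{s_j^{-2},\sigma^{-2}\}\le8/\sigma.$$

For a Gaussian entry it is $1/(1+\sigma^2)\le8/\sigma$.

Up to translation, $u+\sigma g$ has the law of $W(\zeta+\sigma g')$ with independent $g'\sim\mathcal N$. Its score is the conditional expectation of $W$ times the score of $\zeta+\sigma g'$ (cf. [25]). The latter score has independent centered entries, so the Fisher information matrix of $u+\sigma g$ has trace at most $8m/\sigma$. De Bruijn's identity gives $\frac d{d\sigma}h(u+\sigma g)\le8m$. Lower semicontinuity of $\mathrm{KL}(\cdot\|\mathcal N)$ gives $\limsup_{\sigma\to0}h(u+\sigma g)\le h(u)$. Part 1 follows by integration.

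For part 2, let $w_j$ be the columns of $W$. By (7) and Gaussian integration by parts, Lemma 3 applies with $S=I+\sum_j(\zeta_j-1)w_jw_j^T$, where the sum runs over the exponential entries. Thus

$$\mathcal W_2^2(u,\mathcal N)\le\sum_j|w_j|^4\le\alpha m.$$

By joint convexity, the relative entropy of $u+\sigma g$ with respect to $\mathcal N(0,(1+\sigma^2)I)$ is at most $\alpha m/(2\sigma^2)$. This relative entropy equals $\frac m2\log(2\pi e(1+\sigma^2))-h(u+\sigma g)$. With part 1 we obtain

$$\mathrm{KL}(u\|\mathcal N)=\tfrac m2\log(2\pi e)-h(u)\le\frac{\alpha m}{2\sigma^2}+8\sigma m.$$

Take $\sigma=\alpha^{1/3}$. ∎

## Appendix B: Proof of Proposition 1

We will find a function $\theta$ of $Y$ such that

$$\mathbb E|\theta|^2\lesssim m/\tau,\qquad\mathbb E|\hat\xi_\Lambda-\mathbf 1-B_\Lambda^T\theta|^2\lesssim\tau m.\tag{13}$$

*Step 1: definition of $\theta$.* Use (6) and put $\Sigma=\sum_js_j^2b_jb_j^T\succ0$. If $e$ is a unit eigenvector, its eigenvalue $\sum_j\langle b_j,e\rangle^2s_j^2$ is a convex combination of the $s_j^2$. Jensen's inequality, summed over an eigenbasis, gives

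$$\mathbb E\operatorname{tr}(\Sigma+\tau^2I)^{-1}\le\sum_j\lambda_j\,\mathbb E\frac1{s_j^2+\tau^2}\le\frac{2\pi m}\tau.\tag{14}$$

Define

$$w=(\Sigma+\tau^2I)^{-1}\sum_js_j\psi_jb_j,\qquad\theta=\mathbb E[w\mid Y].$$

Then $\mathbb E|\theta|^2\le\frac13\mathbb E\operatorname{tr}[\Sigma(\Sigma+\tau^2I)^{-2}]\lesssim m/\tau$.

*Step 2: leaving out one coordinate.* For $i\in\Lambda$, put $\Sigma_i=\Sigma-s_i^2b_ib_i^T$ and

$$\rho_i=b_i^T(\Sigma_i+\tau^2I)^{-1}b_i\le\lambda_i/\tau^2\le1.$$

Let $\rho_i^0=\lim_{\sigma\downarrow0}b_i^T(\Sigma_i+\sigma I)^{-1}b_i\in[0,\infty]$ and $d_i=\rho_i^0-\rho_i\ge0$. These quantities depend only on $s_{-i}=(s_j)_{j\ne i}$. The Sherman–Morrison formula gives

$$s_i^2b_i^T\big[\Sigma^{-1}-(\Sigma+\tau^2I)^{-1}\big]b_i=\frac1{1+s_i^2\rho_i}-\frac1{1+s_i^2\rho_i^0}\ge\frac{s_i^2}6\min\{1,d_i\}.$$

The left side is non-negative for every index, and its sum over all $n$ indices is $\tau^2\operatorname{tr}(\Sigma+\tau^2I)^{-1}$. Since $s_i$ is independent of $d_i$, (14) implies

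$$\sum_{i\in\Lambda}\mathbb E\min\{1,d_i\}\lesssim\tau m.\tag{15}$$

Fix $i\in\Lambda$ and write $\mathbb E'$ for expectation given $s_{-i}$. Let

$$Z_\tau=\sum_{j\ne i}s_j\psi_jb_j^T(\Sigma_i+\tau^2I)^{-1}b_i.$$

Then $\mathbb E'Z_\tau^2\le\rho_i$ and $\langle b_i,w\rangle=(Z_\tau+s_i\psi_i\rho_i)/(1+s_i^2\rho_i)$. Consequently,

$$\mathbb E'(\langle b_i,w\rangle-Z_\tau)^2\lesssim\rho_i^2,\qquad\mathbb E'\langle b_i,w\rangle^2\lesssim1.\tag{16}$$

*Step 3: integration by parts.* On the event $\mathcal G=\{d_i\le1\}$, the vector $b_i$ lies in the range of $\Sigma_i$. Put $a_j=s_jb_j^T\Sigma_i^\dagger b_i$ for $j\ne i$, where $\dagger$ denotes the pseudoinverse. Then $\sum_{j\ne i}a_js_jb_j=b_i$ and $|a|^2=\rho_i^0$. Moving $(\gamma_j)_{j\ne i}$ in the direction $a$ thus changes $Y$ in the same way as increasing $\xi_i$. Set

$$Z=\sum_{j\ne i}a_j\psi_j,\qquad Z'=Z^2-\sum_{j\ne i}a_j^2\psi'(\gamma_j).$$

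Let $f$ be smooth and compactly supported, evaluated at $Y$, and let $\partial$ be the derivative in the direction $b_i$. Apply (7) twice, and then integrate by parts once and twice in the direction $a$:

$$\mathbb E'[(\xi_i-1)f]=\mathbb E'[\xi_i\,\partial f]=\mathbb E'[\partial f]+\mathbb E'[\xi_i\,\partial^2f]=\mathbb E'[(Z+\xi_iZ')f].$$

It follows that $\hat\xi_i-1-\langle b_i,\theta\rangle$ is the conditional expectation, given $Y$, of

$$1_{\mathcal G}\big(\xi_iZ'+Z-\langle b_i,w\rangle\big)+1_{\mathcal G^c}\big(\xi_i-1-\langle b_i,w\rangle\big).\tag{17}$$

On $\mathcal G$, independence and the moment bounds stated after (6) give

$$\mathbb E'(\xi_iZ')^2\lesssim|a|^4\le2\rho_i^2+2d_i.$$

Also on $\mathcal G$,

$$\mathbb E'(Z-Z_\tau)^2=\tfrac13b_i^T\Sigma_i\big[\Sigma_i^\dagger-(\Sigma_i+\tau^2I)^{-1}\big]^2b_i\le d_i,$$

because $\mu(\frac1\mu-\frac1{\mu+\tau^2})^2\le\frac1\mu-\frac1{\mu+\tau^2}$ for every eigenvalue $\mu>0$. Together with (16), these bounds show that the second moment of (17) is $O(\lambda_i^2/\tau^4+\mathbb E\min\{1,d_i\})$. Summing over $\Lambda$, and using (15) and $\sum_\Lambda\lambda_i^2\le\tau^5m$, proves (13).

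*Step 4: the readout.* The singular value decomposition of $B_\Lambda$ shows that

$$\|R\|\le\frac1{2\tau},\qquad\|I-RB_\Lambda\|\le1,\qquad(I-RB_\Lambda)B_\Lambda^T=\tau^2R.$$

Since $B\hat\xi=Y$,

$$\hat\xi_\Lambda-\mathcal E(Y,\hat\xi_H)_\Lambda=(I-RB_\Lambda)(\hat\xi_\Lambda-\mathbf 1-B_\Lambda^T\theta)+\tau^2R\theta.$$

By (13), its second moment is $O(\tau m)$. The proposition follows because $\mathcal E$ is $O(1/\tau)$-Lipschitz. ∎

## Appendix C: Proof of Proposition 2

Write $g=g_0$. Let $(\xi^\circ,g^\circ)$ be a conditionally independent copy of $(\xi,g)$ given $Y'$, and put $T=(Y',g,g^\circ)$. Both $Y=Y'-\kappa g$ and $B\xi^\circ=Y'-\kappa g^\circ$ are functions of $T$. The law of $\xi$ given $T$ equals its law given $Y$, and the analogous statement holds for $\xi^\circ$.

Let the rows of $B_0$ be an orthonormal basis of $\ker B$. Since $h(\xi)=n$,

$$h(B_0\xi\mid T)=h(B_0\xi^\circ\mid T)=n-h(Y).$$

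Recouple $B_0\xi$ and $B_0\xi^\circ$ by Lemma 1. This gives vectors $X_0,X_1\in\mathbb R_+^n$ with $(X_0,T)\sim(\xi,T)$ and $(X_1,T)\sim(\xi^\circ,T)$, whose midpoint satisfies

$$h(B_0X_{1/2}\mid T)\ge n-h(Y).\tag{18}$$

The remaining component is $BX_{1/2}=Y'-\kappa(g+g^\circ)/2$. Conditional independence of $g$ and $g^\circ$ given $Y'$ implies

$$\mathsf I(Y';g,g^\circ)\le2\,\mathsf I(Y';g)=2\big(h(Y')-h(Y)\big).$$

Hence, by Lemma 4,

$$h(BX_{1/2})\ge h(Y'\mid g,g^\circ)\ge2h(Y)-h(Y')\ge h(Y)-8\kappa m.\tag{19}$$

As $BX_{1/2}$ is a function of $T$, the chain rule with (18) and (19) gives $h(X_{1/2})\ge n-8\kappa m$. The entries of $X_{1/2}$ are non-negative with mean one, so

$$\mathrm{KL}(X_{1/2}\|\pi_\infty^{\otimes n})=n-h(X_{1/2})\le8\kappa m.$$

Both $X_0$ and $X_1$ have law $\pi_\infty^{\otimes n}$, and restriction to $H$ does not increase relative entropy. Lemma 5 and (9) now give $\mathbb E|(X_0-X_1)_H|^2\lesssim\tau^3m$. Finally,

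$$\mathbb E[X_0\mid Y',g]=\hat\xi,\qquad\mathbb E[X_1\mid Y',g]=\mathbb E[\xi\mid Y'],$$

and Jensen's inequality completes the proof. ∎

## Appendix D: Proof of Proposition 3

We may assume $H\ne\emptyset$. Let $\nu$ be the probability measure on $\mathbb R^J\times\mathbb R^m$ with density proportional to $e^{-V}$. Its first marginal is $\pi_L^{\otimes J}$. For a random vector $X$ defined jointly with $Y'$, put

$$F(X)=\mathrm{KL}\big((X,Y')\|\nu\big)=\mathbb EV(X,Y')-h(X\mid Y')+\text{const},$$

where the constant does not depend on $X$.

We first bound $F(\xi_J)$. The normalized residual

$$u=\Omega^{-1/2}(Y'-B_J\xi_J-B_{J^c}\mathbf 1)=\Omega^{-1/2}\big(B_{J^c}(\xi_{J^c}-\mathbf 1)+\kappa g_0\big)$$

is independent of $\xi_J$. Lemma 4 applies to it with $W=\Omega^{-1/2}[B_{J^c}\ \ \kappa I]$ and $\alpha=\kappa^3$. Changing variables from $(\xi_J,Y')$ to $(\xi_J,u)$ gives

$$F(\xi_J)=|J|\log Z_L+\mathrm{KL}(u\|\mathcal N)\lesssim\kappa^6|J|+\kappa m\lesssim\kappa m.$$

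Next let $X$ be chosen uniformly from $v_1,\dots,v_K$. The function $V(\cdot,y')$ is convex, and its gradient has Lipschitz constant at most $L+\kappa^{-2}\le2L\le1/\eta$. Apply Lemma 2 for each value of $Y'$, comparing with the conditional law of $\xi_J$. Since $\mathbb E|\xi_J-\mathbf 1|^2=|J|$, averaging gives

$$F(X)\le F(\xi_J)+\frac{|J|}{2\eta K}+2\eta L|J|\lesssim\kappa m.$$

Couple $X$ and $\xi_J$ by Lemma 1 with $T=Y'$. Convexity of $V$ then gives $F((X+\xi_J)/2)\lesssim\kappa m$. The restrictions of all three vectors to $H$ therefore have relative entropy $O(\kappa m)$ with respect to $\pi_L^{\otimes H}$. Lemma 5 and (9) yield

$$\mathbb E|\mathrm{cl}(X_H)-\xi_H|^2\lesssim\tau^3m.$$

Condition on $Y'$ and use $\mathbb E[\mathrm{cl}(X_H)\mid Y']=\mathbb E[\bar v\mid Y']$. ∎

## Appendix E: Proof of Proposition 4

The gradient step in (11) is nonexpansive in $v_{k-1}$, by convexity and $2L\eta\le1$. Its Lipschitz constants in $Y'$ and $g_k$ are at most $\eta\kappa^{-2}\le1$ and $\sqrt{2\eta}\le1$. Hence every $v_k$ is $O(K)$-Lipschitz in $(Y,g)$. It follows that $\Phi$ and $\Psi$ are $O(K/\tau)=O(\ell)$-Lipschitz.

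Given $Y'$, the $P$ copies of $\bar v$ are i.i.d. with entries in $[0,1/(2\beta)]$. The total conditional variance of their average is at most $|H|/(\beta^2P)\le\tau^3m$. Propositions 1–3 therefore give

$$\mathbb E|\Phi(Y,g)-\hat\xi|^2\lesssim\tau m.\tag{20}$$

For fixed $a>0$, put

$$e(a)=\mathbb E\big|\Phi\big(a(\sqrt n,t),g\big)-a\hat z\big|^2.$$

By (5) and the independence of $r$, (20) states that $\mathbb Ee(r)\lesssim\tau m$. By Stirling's formula, the density $n^na^{n-1}e^{-na}/(n-1)!$ of $r$ is at least a constant times $\sqrt n$ on $[1,1+n^{-1/2}]$. The mean of $e$ over this interval is thus $O(\tau m)$.

Both $(\sqrt n,t)$ and $\hat z$ have second moment at most $2n$, so $\sqrt e$ is $O(\ell\sqrt n)$-Lipschitz. Comparing each grid point with its cell gives

$$\frac1S\sum_le(r_l)\lesssim\tau m+\ell^2/S^2\lesssim\tau m.$$

The claim follows from convexity of $|\cdot|^2$, $r_l\ge1$ and $m\le2M$. ∎

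## Appendix F: Proof of Proposition 5

*Step 1: a scalar generator.* We have $|\chi|\le\sqrt{2\log Q}$, so $\chi$ is $O(Q^2)$-Lipschitz. Its squared $L^2[0,1]$ distance from the quantile function is $O(Q^{-1/2})$. Indeed, the interior intervals contribute at most $Q^{-1}$ times the sum of the squared increments, which is $O(Q^{-1}\log Q)$. The end intervals contribute $O(Q^{-1/2})$ by the Cauchy–Schwarz inequality.

Let $\omega(a)=2\operatorname{dist}(a,\mathbb Z)$ and

$$\Gamma(a)=\big(\chi(\omega(Q^{3j}a))\big)_{0\le j<p}.$$

This map is $1$-periodic and $O(Q^{3p})$-Lipschitz. Let $a$ be uniform on $[0,1]$. The leading base-$Q^3$ digits of the fractional parts of the numbers $Q^{3j}a$ are i.i.d. and uniform. Resampling the remaining digits separately for each $j$ produces i.i.d. uniform variables and moves each by at most $Q^{-3}$. Since $\omega$ preserves the uniform law,

$$\mathcal W_2^2(\Gamma(a),\mathcal N)\lesssim pQ^{-1/2}.\tag{21}$$

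Put $G_0(t)=(\Gamma(t_i/\delta))_{i\le M}$. We have $\Theta(\omega(a))=\omega(2a)$, and $|t_i|/Q=\omega(t_i/(2Q))$ whenever $|t_i|\le Q$. In that case the $i$-th blocks of $G$ and $G_0$ coincide. Chebyshev's inequality gives

$$\mathbb E|G(t)-G_0(t)|^2\lesssim pMQ^{-2}\log Q.\tag{22}$$

*Step 2: an entropy bound.* Let $g\sim\mathcal N$ in $\mathbb R^M$ be independent of $Y$. The function $q(\sigma)=h(t+\sigma g)-h(t)$ is non-negative and nondecreasing. Condition on the first coordinate $r\sqrt n$ of $Y$, and note that adding noise to that coordinate as well can only increase entropy. Lemma 4 then gives

$$\mathbb Eq(\sigma/r)=h\big(Y+\sigma(0,g)\big)-h(Y)\le8\sigma m.$$

The median of a gamma law is below its mean, so $\mathbb P(r\le1)\ge1/2$. Hence $q(\sigma)\le16\sigma m$.

Let $u$ be uniform on $[0,1]^M$ and independent of $(t,g)$. Put $t^\circ=t-\delta u$ and $\sigma=\sqrt\delta$. Then

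$$\begin{aligned}\mathsf I(u;t^\circ)&=h(t^\circ)-h(t)\le h(t^\circ+\sigma g)-h(t)\\&=q(\sigma)+\mathsf I(u;t^\circ+\sigma g)\\&\le16\sigma m+M\delta^2/\sigma^2\lesssim\sqrt\delta\,M.\end{aligned}$$

The last line uses data processing and the Gaussian channel bound for $\mathsf I(u;\sigma g-\delta u)$.

*Step 3: the coupling.* Apply Lemma 3 conditionally on $t^\circ$. It gives a uniform vector $u'$, independent of $t^\circ$, with $\mathbb E|u-u'|^2\lesssim\sqrt\delta\,M$. Put

$$G'=\big(\Gamma(t_i^\circ/\delta+u_i')\big)_{i\le M}.$$

By periodicity, $G'$ is independent of $t^\circ$ and has i.i.d. blocks distributed as $\Gamma(a)$ in (21). Since $t/\delta=t^\circ/\delta+u$,

$$\mathbb E|G_0(t)-G'|^2\lesssim Q^{6p}\sqrt\delta\,M=Q^{-1/2}M.$$

Also $|t-t^\circ|^2\le\delta^2M$. Combining these two bounds with (21) and (22), the triangle inequality for $\mathcal W_2$ proves the proposition. ∎

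## Appendix G: Proof of Corollary 1

Let $d=N-M-1$. By (2) and (4), it suffices to show that $\mathrm{mmse}\gtrsim d^3/N^4$.

Condition on $s$ in (6). Let $\Pi$ be the orthogonal projector onto $\ker(B\operatorname{diag}(s))$, which has rank $d+1$, and put $Z_j=\sum_i\Pi_{ji}\psi_i$. Moving $\gamma$ within this kernel leaves $Y$ unchanged, so integration by parts gives $\mathbb E[Z_j\mid Y,s]=0$. Therefore

$$\mathbb E[Z_j(\xi_j-\hat\xi_j)\mid s]=s_j\Pi_{jj},\qquad\mathbb E[Z_j^2\mid s]=\Pi_{jj}/3.$$

The Cauchy–Schwarz inequality gives $\mathbb E[(\xi_j-\hat\xi_j)^2\mid s]\ge3s_j^2\Pi_{jj}$.

We have $0\le\Pi_{jj}\le1$ and $\sum_{j\le N}\Pi_{jj}\ge d$. For $a>0$, the expected number of indices $j\le N$ with $s_j<a$ is at most $4aN$. Using (5),

$$n(n+1)\,\mathrm{mmse}=\sum_{j\le N}\mathbb E(\xi_j-\hat\xi_j)^2\ge3a^2(d-4aN).$$

Take $a=d/(8N)$. ∎
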